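# Three Registers Are Not Enough for Optimal Quantum Tsallis Entropy Estimation of Order Between 3/2 and 3

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen, Gao, Li, Wang, and Wang (2026) estimate the $q$-Tsallis entropy of a distribution, for $q>1$, with nearly optimal query complexity and only three registers. They ask whether their multi-level method can also be made optimal for quantum states. We determine how far any method can go in the same space.

Let an oracle prepare a $2N$-qubit purification of an $N$-qubit state. Inverse and controlled queries, intermediate measurements, and unlimited classical memory are allowed. For fixed $q>1$ and small additive error $\varepsilon$, we prove the following.

- With $3N+O(1)$ qubits, $\widetilde O\big(\varepsilon^{-\max\{1/(q-1),\,3/q,\,1\}}\big)$ queries suffice.
- This is optimal up to polylogarithmic factors among all algorithms with at most $4N-s$ qubits. The slack $s$ depends on $q$ and $\varepsilon$ but not on $N$. Our proof does not give its value.

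With $4N+O(1)$ qubits the exponent drops to its known unrestricted value $\max\{1/(q-1),1\}$. Thus, for large $N$, a fourth register is necessary for the optimal exponent exactly when $3/2<q<3$. In particular, estimating purity takes $\widetilde\Theta(\varepsilon^{-3/2})$ queries with three registers and $\widetilde\Theta(\varepsilon^{-1})$ with four.

## 1 Introduction

Entropy can be estimated faster when the source is a quantum circuit that can be run forwards and backwards [GL20]. A central example is the Tsallis entropy

$$\mathrm H_q(\rho)=\frac{1-\mathrm F_q(\rho)}{q-1},\qquad \mathrm F_q(\rho)=\operatorname{tr}(\rho^q),$$

whose query complexity for $q>1$ is bounded independently of the dimension [LW25].

For distributions, the multi-level framework of [CGL+26] attains the nearly optimal bound $\widetilde O(\varepsilon^{-\max\{1/(2(q-1)),1\}})$. It is also economical in space. It uses the oracle's output register, the oracle's purifying register, one copy of the output label, and a constant number of further qubits. If each register has $N$ qubits, the total is $3N+O(1)$. The second open question of [CGL+26] asks whether the method yields optimal estimators for quantum states, whose eigenbasis is unknown.

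If space is ignored, the answer for $q>1$ is now known. Huang, Li, Zhang, Wu, and Zhang [HLZ+26] gave a multi-level estimator with $\widetilde O(\varepsilon^{-\max\{1/(q-1),1\}})$ queries, and this is nearly optimal [Wan26, HLZ+26]. Estimators of this kind hold one purification while they call the oracle on a second pair of registers, so they occupy at least $4N$ qubits.

Three registers do suffice at a higher cost. Yirka and Subaşı [YS21] estimate integer moments on $3N+1$ qubits with $O(\varepsilon^{-2})$ queries. This leaves the following question.

*Can the optimal query complexity for quantum states be reached in the space that suffices for distributions?*

We show that it cannot when $3/2<q<3$, and we find the best exponent in that space for every $q>1$.

### 1.1 Main results

Throughout, the state and its purifying register have $N$ qubits each, and qubit counts include the registers on which the oracle acts. Put

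$$\gamma(q)=\max\Big\{\frac1{q-1},\ \frac3q,\ 1\Big\}.$$

**Theorem 1.1** (Theorems 4.1 and 5.1 combined). *Fix $q>1$.*

1. *For every $N$, the entropy $\mathrm H_q(\rho)$ can be estimated to additive error $\varepsilon$ with $3N+O(1)$ qubits and $\widetilde O(\varepsilon^{-\gamma(q)})$ queries.*
2. *For every sufficiently small $\varepsilon$ there is an $s=s(q,\varepsilon)$ such that, for every $N$, any such estimator with at most $4N-s$ qubits makes $\widetilde\Omega(\varepsilon^{-\gamma(q)})$ queries.*

The two bounds match once $N\ge s+O(1)$. So for large $N$, adding almost a whole fourth register does not improve the exponent. Completing that register brings the exponent down to its unrestricted value (Proposition 4.2).

| Input | Qubits | $1<q\le\frac32$ | $\frac32<q\le2$ | $2<q<3$ | $q\ge3$ |
|---|---|---|---|---|---|
| Distribution [CGL+26] | $3N+O(1)$ or more | $\frac1{2(q-1)}$ | $1$ | $1$ | $1$ |
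| State [HLZ+26, Wan26] | $4N+O(1)$ or more | $\frac1{q-1}$ | $\frac1{q-1}$ | $1$ | $1$ |
| State (Theorem 1.1) | $3N+O(1)$ to $4N-s$ | $\frac1{q-1}$ | $\frac3q$ | $\frac3q$ | $1$ |

*Table 1. The optimal exponent of $1/\varepsilon$ when $N$ is sufficiently large in terms of $\varepsilon$.*

The same methods apply to the von Neumann entropy $\mathrm H(\rho)=-\operatorname{tr}(\rho\ln\rho)$. For rank at most $r$, the bound $\widetilde O(r/\varepsilon^2)$ of [WGL+24] was improved to $\widetilde O(r/\varepsilon)$ in [HLZ+26]. That improvement needs the fourth register.

**Theorem 1.2** (Corollary 3.3 and Theorem 5.1 combined). *Let $r$ be sufficiently large and $1/r\le\varepsilon\le1/\log^3r$. There is an $s=s(r,\varepsilon)$ such that, with between $3N+O(1)$ and $4N-s$ qubits, estimating $\mathrm H(\rho)$ to error $\varepsilon$ for states of rank at most $r$ takes $\widetilde\Theta(r/\varepsilon^2)$ queries.*

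Below three registers, no dimension-independent estimator exists.

**Theorem 1.3.** *For every $T$ there is an $s$ such that no $T$-query algorithm with at most $3N-s$ qubits distinguishes pure states from states with spectrum $(1/2,1/2)$ with probability $2/3$.*

In all three theorems $s$ comes from a compactness argument, and we have no explicit bound on it.

### 1.2 Techniques

**Limitations of prior approaches.** The lower bounds of [CGL+26, Wan26] use sample-to-query lifting (see [CWZ25]). They hold for unlimited memory, so they cannot exceed the second row of Table 1.

Memory lower bounds are known for algorithms that receive copies of a state [CCHL21, GHYZ24, TS26]. Copies of a purification are studied in [LGDC24]. In those models a state cannot be unprepared, and amplitude estimation is unavailable whatever the memory. Here the algorithm has the inverse oracle and may stay coherent throughout its run.

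**Our approach: one eigenvalue at a time.** We choose the Schmidt vectors of the purification at random and record them in a Fock space, in the spirit of compressed and path-recording oracles [Zha19, MH25]. A query then creates or annihilates a pair of particles, each maximally entangled with the memory.

A memory of dimension $o(2^{4N})$ can hold only three particles. Hence at most one old particle survives whenever a pair is created. We turn this into an exact description of the algorithm as $N\to\infty$: it has an unlimited quantum workspace, but it depends on only one sampled eigenvalue at a time.

Such an algorithm can still accumulate small phases coherently over many samples, as in randomized Hamiltonian simulation [Cam19]. To defeat this, our hard spectrum has mass on all dyadic levels from a small value $a$ up to $1/\operatorname{polylog}(1/a)$. We perturb it by merging two eigenvalues $a$ into one eigenvalue $2a$.

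To a sample held for $\ell\lesssim1/a$ queries, this perturbation looks like a slight reweighting of the level near $1/\ell$. This is moment matching [WY16], applied separately to each holding time. It shows that a query gains only $\widetilde O(a^3)$ information, while the merger changes $\mathrm F_q$ by $\Theta(a^q)$.

For the upper bound, we estimate the number of eigenvalues above each threshold by multilevel Monte Carlo [Gil08] and round the result to an integer. Rounding turns a mean-square error into a mean absolute error of the same order, which produces the exponent $3/q$.

### 1.3 Open questions

- Can the slack $s$ be taken to be $O(\log(1/\varepsilon))$?
- What is the complexity when the purifying register is much shorter than the state?
- What are the three-register bounds for $0<q<1$?

## 2 Preliminaries

### 2.1 Notations

Let $d=2^N$. An *oracle for $\rho$* is a unitary $O$ on two $N$-qubit registers $A,B$ such that $\operatorname{tr}_B(O|0\rangle\langle0|O^\dagger)=\rho$.

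An *$S$-qubit algorithm* has $S$ qubits, including $A$, $B$, and a control qubit. It alternates queries to controlled-$O$ or controlled-$O^\dagger$ with arbitrary quantum instruments that have finitely many outcomes. Every choice may depend on all earlier outcomes. An estimator must succeed with probability at least $2/3$ for every oracle, and queries are counted in the worst case.

A *spectrum* is a finite probability vector $\lambda$. We associate with it the probability measure $\mu_\lambda=\sum_i\lambda_i\delta_{\lambda_i}$. For a finitely supported signed measure $\nu$, write $\nu(g)=\sum_x\nu(x)g(x)$. Constants may depend on $q$. Tildes hide polylogarithmic factors, which never depend on $N$.

### 2.2 Quantum subroutines

Let $A'$ be a third register. The unitary $O^\dagger\,\mathrm{SWAP}_{AA'}\,O$ block-encodes $\rho$ on $A'$, with $AB$ as ancilla. This has the following standard consequences.

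**Lemma 2.1** ([LC19, GSLW19]). *With $3N+O(1)$ qubits one can implement controlled versions of:*

1. *a block-encoding of $P(\rho)$, using $O(\deg P)$ queries, for any real even polynomial $P$ bounded by $1$ on $[-1,1]$;*
2. *the unitary $e^{\mathrm it\rho}$ to error $\eta$, using $O(|t|+\log(1/\eta))$ queries.*

Phase estimation [Kit95] and amplitude estimation [BHMT02] achieve error $h$ with failure probability $\eta$ using $O(h^{-1}\log(1/\eta))$ calls to the underlying unitary. With the semiclassical Fourier transform [GN96], both need only $O(1)$ additional qubits.

### 2.3 Polynomial approximations

**Lemma 2.2** (see [Tim63]). *For fixed $q>1$ and every $n\ge1$ there is an even polynomial $P_n$ of degree at most $n$ with $\big|P_n(x)-|x|^{q-1}\big|=O(n^{1-q})$ on $[-1,1]$.*

The $k$ *Chebyshev nodes* of $[0,\Lambda]$ are $\Lambda\sin^2\frac{(2i-1)\pi}{4k}$ for $1\le i\le k$.

**Lemma 2.3.** *The Lagrange basis polynomial $L_y$ of each Chebyshev node $y$ satisfies $|L_y|\le2$ and $|L_y'|\le4k^2/\Lambda$ on $[0,\Lambda]$.*

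*Proof.* Rescale to $[-1,1]$. Discrete orthogonality of the Chebyshev polynomials gives $L_y(x)=\frac1k\big(1+2\sum_{n=1}^{k-1}T_n(y)T_n(x)\big)$, which proves the first bound. Markov's inequality for polynomials gives the second. ∎

### 2.4 Gaussian spaces and ultraproducts

The $L^2$ space of $n$ independent standard real Gaussians is isomorphic to the symmetric Fock space $\bigoplus_m\operatorname{Sym}^m(\mathbb C^n)$. Multiplication by the $i$-th Gaussian becomes $\mathsf a_i^\dagger+\mathsf a_i$, the sum of a creation and an annihilation operator [Jan97].

Fix a nonprincipal ultrafilter $\mathcal U$ on $\mathbb N$. The *ultraproduct* $[H]$ of a sequence $H$ of Hilbert spaces consists of the bounded sequences of vectors, modulo those whose norm tends to zero along $\mathcal U$. It is a Hilbert space under the limiting inner product [Hei80]. Uniformly bounded sequences of operators act on ultraproducts, respecting sums, products, and adjoints. If $E$ is a fixed finite-dimensional space, then $[H\otimes E]=[H]\otimes E$.

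## 3 Multi-Level Eigenvalue Counting

This section gives a three-register estimator for the counting function $n(x)=|\{i:\lambda_i\ge x\}|$, where $\lambda$ is the spectrum of $\rho$.

### 3.1 Non-destructive eigenvalue sampling

Prepare the purification, swap $A$ into $A'$, and reset $AB$. Now $A'$ holds an eigenvector of $\rho$ whose eigenvalue $Z$ has law $\mu_\lambda$. As in [LMR14], phase estimation of $e^{\mathrm i\rho}$ estimates $Z$ and preserves the eigenvector. Lemma 2.1 therefore gives the following.

**Lemma 3.1.** *Using $3N+O(1)$ qubits and $h^{-1}\operatorname{polylog}(1/(h\eta))$ queries, one can simulate to error $\eta$ a measurement that preserves the sampled eigenvector and returns $\widehat Z$ with $|\widehat Z-Z|\le h$. The law of $\widehat Z$ depends only on $Z$, $h$, and $\eta$.*

### 3.2 Main algorithm and its analysis

Let $T=2^L$ and $h_j=2^{-j}$. For an estimate $\widehat Z_j$ of precision $h_j$ and for $x\in(0,1]$, define

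$$\phi_j(x)=\begin{cases}1/\widehat Z_j&\text{if }\widehat Z_j\ge x\ge4h_j,\\0&\text{otherwise.}\end{cases}$$

In particular $\phi_0=0$.

> **Algorithm 1: Multi-level eigenvalue counting**
>
> 1. For $j=1,\dots,L$, sample $Th_j$ eigenvectors, one after another. Measure each at precisions $h_{j-1}$ and $h_j$.
> 2. Let $v_j(x)$ be the average of $\phi_j(x)-\phi_{j-1}(x)$ over the samples of level $j$.
> 3. Put $\widehat n(x)=\sum_jv_j(x)$. Return the function $\widetilde n(x)$, the nearest integer to $\widehat n(x)$.

The algorithm uses $3N+O(1)$ qubits and $\widetilde O(T)$ queries. We take $\eta=1/(200T)$ in Lemma 3.1 and analyze the ideal measurements. This changes any probability by at most $1/100$.

**Theorem 3.2.** *For every $0<y\le1/2$,*

$$\mathbb E\int_y^{2y}|\widetilde n(x)-n(x)|\,dx\le O(L)\cdot\min\bigg\{\frac{n(y/2)}{yT},\ \sqrt{\frac{n(y/2)}T}\bigg\}.$$

*Proof.* Put $\phi(x)=\mathbf 1\{Z\ge x\}/Z$, so that $\mathbb E\phi(x)=n(x)$. For $x\in[y,2y]$, both $\phi(x)$ and $\phi_j(x)$ lie between $0$ and $(2/Z)\mathbf 1\{Z\ge y/2\}$. We claim that

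$$\int_y^{2y}(\phi_j-\phi)^2\,dx\le\frac{16h_j}{Z^2}\,\mathbf 1\{Z\ge y/2\}.$$

If $h_j>y/4$, this follows from the pointwise bound. Suppose $h_j\le y/4$. The conditions $\widehat Z_j\ge x$ and $Z\ge x$ disagree on a set of length at most $h_j$, which contributes at most $4h_j/Z^2$. Where both hold, $|\phi_j-\phi|\le h_j/(yZ)$, which contributes at most $h_j/Z^2$. This proves the claim.

Taking expectations gives

$$D_j:=\mathbb E\int_y^{2y}(\phi_j-\phi)^2\,dx\le16h_j\sum_{\lambda_i\ge y/2}\frac1{\lambda_i}\le\frac{32h_j\,n(y/2)}y.$$

The samples are independent, and $\mathbb E\widehat n=\mathbb E\phi_L$ by telescoping. Adding the squared bias and the variance,

$$V:=\mathbb E\int_y^{2y}(\widehat n-n)^2\,dx\le D_L+\sum_{j=1}^L\frac{2(D_j+D_{j-1})}{Th_j}=O\Big(\frac{L\,n(y/2)}{yT}\Big).$$

Since $n(x)$ is an integer, $\widetilde n(x)=n(x)$ unless $|\widehat n(x)-n(x)|\ge1/2$. Hence

$$|\widetilde n-n|\le\min\{4(\widehat n-n)^2,\ 2|\widehat n-n|\}.$$

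By Cauchy–Schwarz, the quantity in the theorem is at most $\min\{4V,2\sqrt{yV}\}$. ∎

### 3.3 An example: von Neumann entropy estimation

**Corollary 3.3.** *If $\rho$ has rank at most $r$, then $\mathrm H(\rho)$ can be estimated to error $\varepsilon$ with $3N+O(1)$ qubits and $\widetilde O(r/\varepsilon^2)$ queries.*

*Proof.* We have $\mathrm H(\rho)=\int_0^1(-1-\ln x)\,n(x)\,dx$. Output this integral over $[1/T,1]$ with $\widetilde n$ in place of $n$. Since $n\le r$, Theorem 3.2 bounds the expected error by $O(L^3\sqrt{r/T}+Lr/T)$. Choose $T=\widetilde O(r/\varepsilon^2)$ and apply Markov's inequality. ∎

## 4 Tsallis Entropy Estimation

### 4.1 The case of three registers

**Theorem 4.1.** *For fixed $q>1$, the entropy $\mathrm H_q(\rho)$ can be estimated to error $\varepsilon$ with $3N+O(1)$ qubits and $\widetilde O(\varepsilon^{-\gamma(q)})$ queries.*

*Proof.* We have $\mathrm F_q(\rho)=\int_0^1qx^{q-1}n(x)\,dx$. Estimate it by $\int_{1/T}^1qx^{q-1}\widetilde n(x)\,dx$. Since $n(x)\le1/x$, the omitted interval contributes $O(T^{1-q})$.

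By Theorem 3.2, a dyadic interval $[y,2y]$ contributes expected error at most

$$O(L)\cdot y^{q-1}\min\Big\{\frac1{y^2T},\ \frac1{\sqrt{yT}}\Big\}.$$

On each side of $y=T^{-1/3}$ this is a constant times a power of $y$. Its maximum over $[1/T,1]$ is therefore attained at $1/T$, $T^{-1/3}$, or $1$. The total expected error is

$$O(L^2)\cdot\max\{T^{1-q},\,T^{-q/3},\,T^{-1}\}=\widetilde O\big(T^{-1/\gamma(q)}\big).$$

Choose $T=\widetilde O(\varepsilon^{-\gamma(q)})$ and apply Markov's inequality. ∎

### 4.2 The case of four registers

The next query bound is due to [HLZ+26]. We include a short proof in order to count the qubits.

**Proposition 4.2.** *For fixed $q>1$, the entropy $\mathrm H_q(\rho)$ can be estimated to error $\varepsilon$ with $4N+O(1)$ qubits and $\widetilde O(\varepsilon^{-\max\{1/(q-1),1\}})$ queries.*

*Proof.* By Lemma 2.2, it suffices to estimate $\operatorname{tr}(\rho P_M(\rho))$ for a power of two $M=O(\varepsilon^{-1/(q-1)})$. Write $P_M$ as the constant $P_1$ plus the differences $D_n=P_{2n}-P_n$ for $n=1,2,4,\dots,M/2$. Each $D_n$ is $O(n^{1-q})$ on $[-1,1]$.

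Prepare a purification in registers $A'B'$, and block-encode the normalized $D_n(\rho)$ on $A'$ using $AB$. Amplitude estimation of the Hadamard test gives $\operatorname{tr}(\rho D_n(\rho))$ to error $\Theta(\varepsilon/\log M)$ with $\widetilde O(n+n^{2-q}/\varepsilon)$ queries. Summing over $n$ proves the claim. ∎

## 5 Lower Bounds

**Theorem 5.1.**

1. *Fix $q>1$. For every sufficiently small $\varepsilon$ there is an $s$ such that estimating $\mathrm H_q$ to error $\varepsilon$ with at most $4N-s$ qubits requires $\widetilde\Omega(\varepsilon^{-\gamma(q)})$ queries.*
2. *For sufficiently large $r$ and $1/r\le\varepsilon\le1/\log^3r$, there is an $s$ such that estimating $\mathrm H$ to error $\varepsilon$ for rank at most $r$, with at most $4N-s$ qubits, requires $\widetilde\Omega(r/\varepsilon^2)$ queries.*

Sections 5.1 and 5.2 reduce algorithms to a simpler model. Section 5.3 bounds the distinguishing power of that model, and Section 5.4 constructs the hard spectra.

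### 5.1 Eigenvalue chains

**Definition 5.2.** An *eigenvalue chain* of length $T$ consists of Hilbert spaces $\mathcal V_0,\dots,\mathcal V_T$, a state $\sigma_{\rm in}$ on $\mathcal V_0$, an operator $0\le M\le I$ on $\mathcal V_T$, and linear maps $\mathcal K_t(x),\mathcal R_t(x)$ from trace-class operators on $\mathcal V_{t-1}$ to those on $\mathcal V_t$. We require two properties.

- *(Analyticity)* The maps are analytic in $|x|<1$. For $|x|\le1/2$, their norms are at most an absolute constant $C_0$.
- *(Positivity)* For $x\in[0,1/2]$, the maps $\mathcal R_t(x)$ and $\mathcal K_t(x)+x\mathcal R_t(x)$ are completely positive, and $\mathcal K_t(x)+\mathcal R_t(x)$ preserves the trace.

Given a finitely supported probability measure $\mu$ on $[0,1/2]$ and a starting point $x_0$ in its support, set $\sigma_0(y)=\mathbf 1\{y=x_0\}\sigma_{\rm in}$ and

$$\sigma_t(y)=\mathcal K_t(y)\sigma_{t-1}(y)+\mu(y)\sum_x\mathcal R_t(x)\sigma_{t-1}(x).\tag{1}$$

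The *value* of the chain is $P(\mu;x_0)=\sum_y\operatorname{tr}(M\sigma_T(y))$.

Informally, $\mathcal K_t$ keeps the current eigenvalue and $\mathcal R_t$ replaces it by a fresh one.

We next define a random oracle with spectrum $\lambda=(\lambda_1,\dots,\lambda_r)$, for $d>2r$. Let $E$ have orthonormal basis $e_1,\dots,e_r,f_1,\dots,f_r$. For each basis vector $v$, draw $g_v\in\mathbb R^d$ with independent $\mathcal N(0,1/d)$ entries. Apply Gram–Schmidt to $|0\rangle$ followed by the $g_v$, obtaining vectors $u_v$. Put

$$|\psi\rangle=\sum_i\sqrt{\lambda_i}\,u_{e_i}\otimes u_{f_i},\qquad O_\lambda=I-(|0\rangle-|\psi\rangle)(\langle0|-\langle\psi|).$$

Then $O_\lambda$ is a self-inverse unitary with $O_\lambda|0\rangle=|\psi\rangle$.

**Theorem 5.3.** *Fix $T$ and a sequence of $T$-query algorithms with binary output and $4N-S\to\infty$. Let $p(\lambda)$ be the limit along $\mathcal U$ of their average acceptance probabilities on $O_\lambda$.*

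1. *There is a single eigenvalue chain of length $T$ such that $p(\lambda)=P(\mu_\lambda;x_0)$ for every spectrum $\lambda$ with entries at most $1/2$ and every nonzero entry $x_0$ of $\lambda$.*
2. *If $3N-S\to\infty$, then $p(\lambda)$ is the same for all spectra.*

Since $S>2N$, the hypothesis forces $d\to\infty$.

### 5.2 Proof of Theorem 5.3

**Passing to Fock space.** Let $\mathcal X=\mathbb C^d$, and write the memory as $\mathcal M=\mathbb C^2\otimes\mathcal X\otimes\mathcal X\otimes\mathcal Y$. Every query is

$$Q=I-(b-c)(b-c)^\dagger,$$

where $b,c:\mathcal Y\to\mathcal M$ append $|1\rangle|0\rangle$ and $|1\rangle|\psi\rangle$ respectively.

Refine the instruments so that each outcome has one Kraus operator, and store the outcomes in a history space $\mathcal C_t$. The algorithm starts in an oracle-independent unit vector of $\mathcal C_0\otimes\mathcal M$. Step $t$ applies $Q$ and then an isometry

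$$J_t:\ |h\rangle\otimes\xi\ \longmapsto\ \sum_o|h,o\rangle\otimes K_{h,o}\,\xi .$$

Acceptance is a diagonal projector on $\mathcal C_T$.

We have $\|u_v-g_v\|\to0$ in every $L^p$ with $p<\infty$, and $T$ is fixed. So replacing each $u_v$ by $g_v$ changes the average squared norm of the accepted vector by $o(1)$.

Identify the Gaussian $L^2$ space with the Fock space over $\mathcal X\otimes E$. Each particle consists of a *leg* in $\mathcal X$ and a *label* in $E$. Appending $g_v$ to the memory becomes the operator

$$d^{-1/2}\sum_x|x\rangle\otimes(\mathsf a^\dagger_{x,v}+\mathsf a_{x,v}).$$

On $m$ particles its creation part $G_v$ has norm at most $\sqrt{m+1}$, and its annihilation part has norm at most $\sqrt{m/d}$. At most $4T$ particles occur. We may therefore replace this operator by $G_v$, and its adjoint by $G_v^\dagger$, at a further cost of $o(1)$.

Let $\Phi_p$ insert a leg at position $p$, together with a new memory register, in the state $d^{-1/2}\sum_x|x\rangle|x\rangle$. On symmetric $m$-particle vectors,

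$$G_v=\frac1{\sqrt{m+1}}\sum_{p=1}^{m+1}\Phi_p\otimes|v\rangle_p,\qquad G_v^\dagger=\sqrt m\,\Phi_1^\dagger\otimes\langle v|_1.\tag{2}$$

Thus, with $\omega=\sum_i\sqrt{\lambda_i}\,e_i\otimes f_i$,

$$c=|1\rangle\otimes\sum_i\sqrt{\lambda_i}\,G_{e_i}G_{f_i}=\sqrt{(m+1)(m+2)}\ \operatorname{Sym}\big(|1\rangle\otimes\Phi_1^A\Phi_2^B\otimes\omega\big).\tag{3}$$

Here the two new legs are paired with $A$ and $B$, and $\operatorname{Sym}$ is the projector that symmetrizes the particles.

The commutation relations give $\|G_v^\dagger G_{v'}-\delta_{vv'}I\|\le m/d$. Also $\|\langle0|G_v\|\le\sqrt{(m+1)/d}$. From now on we work in ultraproducts, taken separately for each particle number. There $c^\dagger c=I$ and $b^\dagger c=0$, so $Q$ is exactly unitary. The acceptance probability is exactly $p(\lambda)$.

**Held and lost legs.** Fix a time $t$. Consider the spaces $[\mathcal C_t\otimes\mathcal Z\otimes\mathcal X^{\otimes n}]$, where the "memory" $\mathcal Z$ is any sequence of finite-dimensional spaces. Call a map *admissible* if it is given by a uniformly bounded sequence of operators $\sum_h|h\rangle\langle h|\otimes R_h$, where $R_h$ maps one memory to another and does not act on the legs.

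Say that $\xi$ has *lost* leg $p$ if $\Phi_p^\dagger R\,\xi=0$ for every admissible $R:\mathcal Z\to\mathcal Z'\otimes\mathcal X$. Such vectors form a closed subspace. Let $\Pi_p$ project onto its orthogonal complement, on which we say that leg $p$ is *held*. These projectors do not involve $E$ or $\lambda$, and permuting the legs permutes them.

**Lemma 5.4.**

1. *$\Pi_p$ intertwines with admissible maps, and with $\Phi_{p'}$ and $\Phi_{p'}^\dagger$ for any other leg $p'$.*
2. *$\Pi_p\Phi_p=\Phi_p$.*
3. *The projectors $\Pi_p$ commute with one another.*
4. *If $\dim\mathcal Z/d^k\to0$, then a product of $k$ distinct projectors $\Pi_p$ is zero.*

*Proof.* (1) Each listed map preserves the property of having lost $p$:

- Admissible maps do so because they are closed under composition.
- For $\Phi_{p'}$, regard both halves of the new pair as memory. This leaves norms unchanged and makes $\Phi_{p'}$ admissible.
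- For $\Phi_{p'}^\dagger$, use $\Phi_p^\dagger R\,\Phi_{p'}^\dagger\xi=\Phi_{p'}^\dagger\Phi_p^\dagger(R\otimes I)\xi=0$.

The list is closed under adjoints, so these maps also preserve the orthogonal complements.

(2) Taking $R=I$ shows that vectors that have lost $p$ are orthogonal to the range of $\Phi_p$.

(3) By (1), $\Pi_p$ preserves the subspace on which $p'$ is lost. Being self-adjoint, it commutes with $\Pi_{p'}$.

(4) Suppose that $\xi\ne0$ holds $k$ legs. For the first of them, some admissible $R_1$ gives $\Phi_1^\dagger R_1\xi\ne0$. By (1), this vector holds the other $k-1$ legs. Repeating, we find an admissible $R:\mathcal Z\to\mathcal Z'\otimes\mathcal X^{\otimes k}$ with $(\Phi^\dagger)^{\otimes k}R\,\xi\ne0$.

For each history $h$, the map $(\Phi^\dagger)^{\otimes k}R_h:\mathcal Z\otimes\mathcal X^{\otimes k}\to\mathcal Z'$ has Hilbert–Schmidt norm

$$d^{-k/2}\|R_h\|_{\rm HS}\le\|R_h\|\sqrt{\dim\mathcal Z/d^k}.$$

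This tends to zero uniformly in $h$, a contradiction. ∎

**Retiring lost legs.** We now allow two kinds of particles. *Active* particles are symmetrized, and (2) acts on them. *Retired* particles are spectators. On vectors with $m$ active particles define

$$\Sigma=\bigoplus_{j=0}^m\sqrt{\tbinom mj}\,P_{m,j},\qquad P_{m,j}=\Pi_1\cdots\Pi_{m-j}(I-\Pi_{m-j+1})\cdots(I-\Pi_m).$$

In summand $j$, the last $j$ active particles are declared retired, and $j$ is written to a separate record.

**Lemma 5.5.** *$\Sigma$ is an isometry. It intertwines with admissible maps, with $G_v$, and with $G_v^\dagger$.*

*Proof.* By symmetry, the $\binom mj$ choices of $j$ lost legs give components of equal norm. Lemma 5.4(3) then shows that $\Sigma$ is an isometry. Admissible maps are covered by Lemma 5.4(1).

By Lemma 5.4(1) and (2), $P_{m+1,j}\Phi_p$ equals $\Phi_pP_{m,j}$ if $p\le m+1-j$, and is zero otherwise. Together with (2) and

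$$\frac1{m+1}\binom{m+1}j=\frac1{m+1-j}\binom mj\qquad(j\le m),$$

this gives $\Sigma G_v=G_v\Sigma$.

Similarly, $\Phi_1^\dagger P_{m,j}=P_{m-1,j}\Phi_1^\dagger$ for $j<m$, and $(m-j)\binom mj=m\binom{m-1}j$. This gives $\Sigma G_v^\dagger=G_v^\dagger\Sigma$. ∎

Everything after $J_t$, including the acceptance projector, is built from $G_v$, $G_v^\dagger$, and maps admissible at time $t$. To see this, count the later outcomes as part of the memory. So applying $\Sigma$ after $J_t$ and measuring $j$ does not change the acceptance probability. We make this modification for $t=1,\dots,T$ in turn.

After each $\Sigma$, all active legs are held. By Lemma 5.4(1) and (2), the next query preserves this property. Since $\dim\mathcal M/d^4\to0$, Lemma 5.4(4) shows that **there are never more than three active particles**. In particular, $c$ vanishes on the relevant vectors with $m\ge2$.

**Tracking the labels.** Add a spectator label $e_{i_0}$ with $\lambda_{i_0}=x_0$. List the active labels first, then the retired labels from newest to oldest, and then this extra label. *Keep* the $m$ active labels and, if $m$ is even, the next label on the list. Trace out the others, on which no later operation acts.

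The total number of particles is even, so the record determines the parity of $m$. The kept labels lie in

$$\mathcal L=E\oplus E^{\otimes3}.$$

After $\Sigma$, depending on the record, either no further label is traced out, or three labels were being kept and the last two are traced out.

The state now lives on $\mathcal W_t\otimes\mathcal L$. Here $\mathcal W_t$ is the direct sum, over records and $m\le3$, of the spaces of history, memory, and all legs. It does not depend on $\lambda$. Call a vector *valid* if its number of kept labels matches $m$, its active legs are held, and it is symmetric in the active particles. For every spectrum, each step is a quantum channel on valid states.

Define $\Omega v=\omega\otimes v$ on $E$, and $\Omega=0$ on $E^{\otimes3}$. By (3), the operators in one step, apart from the partial trace, are built by a bounded number of sums and products from:

- operators on the spaces $\mathcal W_t$ that are independent of $\lambda$ and have absolutely bounded norm;
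- permutations of the labels, and projections onto the two summands of $\mathcal L$;
- $\Omega$ and $\Omega^\dagger$.

The projector onto valid vectors uses only the first two kinds.

Let $\mathcal L_i$ be the span of 14 vectors: $e_i$, $f_i$, and the six permutations of each of $\omega\otimes e_i$ and $\omega\otimes f_i$. It is invariant under permutations and $\Omega$. It is also invariant under $\Omega^\dagger$, which sends each spanning vector to a multiple of $e_i$ or $f_i$.

The spaces $\mathcal L_i$ are mutually orthogonal. Indeed, the unitaries $e_j\mapsto e^{\mathrm i\vartheta_j}e_j$, $f_j\mapsto e^{-\mathrm i\vartheta_j}f_j$ fix $\omega$ and multiply each spanning vector of $\mathcal L_i$ by $e^{\pm\mathrm i\vartheta_i}$.

Let $\mathcal L_*=\mathbb C^2\oplus\mathbb C^{12}$ have an orthonormal basis of 14 corresponding symbols, and let $\beta_i:\mathcal L_*\to\mathcal L_i$ send each symbol to its vector. Two distinct spanning vectors are orthogonal unless they have the same pattern of letters $e,f$. In that case they differ by exchanging the two positions with the same letter, and their inner product is $\lambda_i$. Hence

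$$\beta_i^\dagger\beta_i=I+\lambda_i\Gamma,$$

where $\Gamma$ is zero on $\mathbb C^2$ and is this exchange on $\mathbb C^{12}$. The matrix $\Gamma$ has norm $1$ and commutes with permutations.

For $\lambda_i\le1/2$, the map $V_i=\beta_i(I+\lambda_i\Gamma)^{-1/2}$ is therefore an isometry onto $\mathcal L_i$ that intertwines permutations. Moreover,

$$V_i^\dagger\Omega V_i=(I+\lambda_i\Gamma)^{1/2}\Omega_*\tag{4}$$

for a fixed matrix $\Omega_*$. The valid vectors of $\mathcal W_t\otimes\mathcal L_i$ are the image under $V_i$ of a subspace $\mathcal V_t\subseteq\mathcal W_t\otimes\mathcal L_*$ that depends on neither $i$ nor $\lambda$.

It remains to describe the partial trace. Take two three-label spanning vectors $v,v'$ of $\mathcal L_i$, and call the factor that does not come from $\omega$ *unpaired*. Let $z,z'$ stand for letters in $\{e,f\}$. If $\operatorname{tr}_{23}|v\rangle\langle v'|$ is nonzero, it equals:

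- $|z_i\rangle\langle z'_i|$, if both unpaired factors are in position 1;
- $\lambda_i|z_i\rangle\langle z'_i|$, if they are in different positions;
- $\sum_j\lambda_j|z_j\rangle\langle z_j|$, if both are in position 2 or both are in position 3.

Which formula applies, and with which letters, depends only on the two symbols. So there are fixed linear maps $\mathcal D_0,\mathcal D_1,\mathcal D_2$ such that

$$\operatorname{tr}_{23}(\beta_i\tau\beta_i^\dagger)=V_i\,(\mathcal D_0+\lambda_i\mathcal D_1)(\tau)\,V_i^\dagger+\sum_j\lambda_jV_j\,\mathcal D_2(\tau)\,V_j^\dagger.\tag{5}$$

By (4) and (5), step $t$ acts on a state $\sigma$ on $\mathcal V_{t-1}$ as

$$V_i\sigma V_i^\dagger\ \longmapsto\ V_i\big(\mathcal K_t(\lambda_i)\sigma\big)V_i^\dagger+\sum_j\lambda_jV_j\big(\mathcal R_t(\lambda_i)\sigma\big)V_j^\dagger.\tag{6}$$

Here $\mathcal R_t$ collects the terms containing $\mathcal D_2$, and $\mathcal K_t$ collects the rest. Both depend on $x=\lambda_i$ only through a bounded number of factors $x$ and $(I+x\Gamma)^{\pm1/2}$. This proves analyticity.

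For positivity, apply (6) with $i=1$ to the spectrum $(x,\frac{1-x}2,\frac{1-x}2)$, where $0\le x\le1/2$. The step is a channel. Its orthogonal output blocks are $\mathcal K_t(x)+x\mathcal R_t(x)$ and two copies of $\frac{1-x}2\mathcal R_t(x)$. So each block is completely positive, and their sum preserves the trace.

Finally, adding the blocks with equal eigenvalues turns (6) into (1). This proves part 1.

**Fewer than three registers.** If $3N-S\to\infty$, Lemma 5.4(4) gives $m\le2$. Only the first two labels are then ever permuted. The only vectors of $\mathcal L_i$ that occur are spanned by $z_i$, $\omega\otimes z_i$, and $(\mathrm{SWAP}\,\omega)\otimes z_i$, for $z\in\{e,f\}$.

For every spectrum these six vectors are orthonormal, and $\Omega$, $\Omega^\dagger$, and the swap act on them by fixed matrices. Only the term $\mathcal D_2$ occurs in their partial traces. In these coordinates, the sum of the blocks over $i$ evolves independently of $\lambda$. This proves part 2. ∎

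*Proof of Theorem 1.3.* If such an algorithm existed for every $s$, we would obtain a sequence with $3N-S\to\infty$ whose limiting acceptance probabilities on the two spectra differ by at least $1/3$. This contradicts Theorem 5.3(2). ∎

### 5.3 A distinguishing bound for eigenvalue chains

**Theorem 5.6.** *Let $\mu$ be a probability measure on a finite set $\mathcal S\subset(0,1/2]$, and let $x_0\in\mathcal S$. Let $\nu,\nu_1,\dots,\nu_T$ be real signed measures on $\mathcal S$ with $\nu(\mathcal S)=0$. Suppose the following hold for all $x\in\mathcal S$ and $1\le\ell\le T$.*

**Condition 1.** *$\mu(x)\ge2x$ and $|\nu(x)|\le\mu(x)/4$.*

**Condition 2.** *$|\nu_\ell(x)|\le\sqrt{\kappa\ell}\,\mu(x)$.*

**Condition 3.** *$|\nu(g)-\nu_\ell(g)|\le\eta\sup_{|z|\le1/(2\ell)}|g(z)|$ for every $g$ analytic in the unit disc.*

*If $16\kappa T\le1$ and $\eta T^3\le1$, then every eigenvalue chain of length $T$ satisfies*

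$$|P(\mu+\nu;x_0)-P(\mu;x_0)|=O\Big(\sqrt{\kappa T+\eta T^3}\Big).$$

Condition 3 says that $\nu_\ell$ can stand in for $\nu$ on a sample held for $\ell$ steps. Condition 2 limits the information in such a sample to $O(\kappa\ell)$.

*Proof.* **Renewals.** For $u\in[0,1]$, let $\pi_u=\mu+2u\nu$. This is a probability measure with $\pi_u\ge\mu/2$, and $\mu+u\nu=\frac12\mu+\frac12\pi_u$. Draw $X_1,\dots,X_T$ independently from $\pi_u$. At step $t$, apply the instrument with the two outcomes

$$\begin{aligned}\text{no renewal:}\quad&\sigma'(y)=\mathcal K_t(y)\sigma(y)+\tfrac12\mu(y)\sum_x\mathcal R_t(x)\sigma(x),\\ \text{renewal:}\quad&\sigma'(y)=\tfrac12\mathbf 1\{y=X_t\}\sum_x\mathcal R_t(x)\sigma(x).\end{aligned}$$

Both maps are completely positive, because $\mu(y)/2\ge y$. Their sum preserves the trace. Averaging over $X_t$ and the outcome recovers (1) for $\mu+u\nu$. If $W\in\{0,1\}$ is the result of the final measurement, then $P(u):=P(\mu+u\nu;x_0)=\mathbb EW$.

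Let $I_{t,\ell}$ indicate that a renewal occurs at step $t$ and the next one at step $t+\ell$, with a fictitious renewal at step $T+1$. Put $I_t=\sum_\ell I_{t,\ell}$. In every run,

$$\sum_{t,\ell}\ell\,I_{t,\ell}\le T.\tag{7}$$

**Dependence on one sample.** Let $F$, with $|F|\le1$, be a function of $W$, the renewal pattern, and $(X_{t'})_{t'\ne t}$. We claim that $g(x)=\mathbb E[FI_{t,\ell}\mid X_t=x]$ extends analytically to the unit disc, with $|g(x)|\le e^{4C_0}$ for $|x|\le1/(2\ell)$.

Fix the other $X_{t'}$. Add a point $*$ to $\mathcal S$ with $\mu(*)=0$, evaluate the maps of the chain at $*$ using a complex parameter $x$, and set $X_t=*$. This defines an analytic function of $x$. For $x\in\mathcal S$, adding the block at $*$ to the block at $x$ recovers the original process, so the function extends $g$.

For patterns with $I_{t,\ell}=1$, the block at $*$ is a nonzero input only in steps $t+1,\dots,t+\ell$. In all other steps we may therefore set $x=0$. At $x=0$ each step, with its outcome recorded, is a channel and has norm $1$. By the Schwarz lemma, its norm at $x$ is at most $1+8C_0|x|$. Hence $|g(x)|\le(1+8C_0|x|)^\ell$, which proves the claim.

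Put $\theta=2\nu/\pi_u$ and $\theta_\ell=2\nu_\ell/\pi_u$. The claim and Condition 3 give

$$\big|\mathbb E[FI_{t,\ell}\,(\theta-\theta_\ell)(X_t)]\big|=2|\nu(g)-\nu_\ell(g)|=O(\eta).$$

Let $Y_t=\sum_\ell I_{t,\ell}\,\theta_\ell(X_t)$. Summing over $\ell$ gives

$$\mathbb E[FY_t]=\mathbb E[FI_t\,\theta(X_t)]+O(\eta T).\tag{8}$$

**Error analysis.** Differentiating the product law of the $X_t$ gives $P'(u)=\sum_t\mathbb E[W\theta(X_t)]$. The variable $X_t$ is unused when $I_t=0$, and $\mathbb E\theta(X_t)=0$. So $\mathbb E[W(1-I_t)\theta(X_t)]=0$. By (8) with $F=W$,

$$P'(u)=\mathbb E\Big[W\sum_tY_t\Big]+O(\eta T^2).\tag{9}$$

Condition 2 gives $\theta_\ell^2\le16\kappa\ell$. By (7), $\sum_tY_t^2\le16\kappa T\le1$.

Let $t'<t$. The product $Y_{t'}I_t$ is determined by $X_{t'}$ and the renewal pattern up to step $t$, and these are jointly independent of $X_t$. Hence $\mathbb E[Y_{t'}I_t\theta(X_t)]=0$. Now (8) with $F=Y_{t'}$ gives $\mathbb E[Y_{t'}Y_t]=O(\eta T)$. Therefore

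$$\mathbb E\Big(\sum_tY_t\Big)^2\le16\kappa T+O(\eta T^3).$$

Apply Cauchy–Schwarz in (9) and integrate over $u\in[0,1]$. ∎

### 5.4 A multi-level hard instance

Let $a>0$ be sufficiently small. Put

$$k=\lceil4\log_2(1/a)\rceil,\qquad w=\frac1{4k^2},\qquad\Lambda_j=2^ja,$$

and let $J$ be the largest index with $\Lambda_J\le w/2$. Let $\Delta$ be a positive integer such that $\zeta:=2\Delta a\le w/4$.

Let $\mathcal S_0$ consist of $a$, $2a$, and the $k$ Chebyshev nodes of each interval $[0,\Lambda_j]$ for $1\le j\le J$. Then $|\mathcal S_0|\le kJ+2\le k^2$. Give each $x\in\mathcal S_0$ multiplicity $\lceil w/x\rceil\ge2$. Each such $x$ carries mass between $w$ and $2w$, so the total mass is at most $1/2$. Complete the spectrum $\lambda$ with two equal eigenvalues $x_0\in[1/4,1/2)$.

Obtain $\lambda'$ from $\lambda$ by replacing $2\Delta$ copies of $a$ with $\Delta$ copies of $2a$. Thus

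$$\mu=\mu_\lambda,\qquad\nu=\mu_{\lambda'}-\mu_\lambda=\zeta(\delta_{2a}-\delta_a).$$

All eigenvalues are at least $a/(2k^2)$, so both spectra have rank at most $2k^2/a$.

**Proposition 5.7.** *There are measures $\nu_\ell$, for all $\ell\ge1$, satisfying Conditions 1–3 with $\kappa=2^{20}k^8\Delta^2a^3$ and $\eta=a^{12}$.*

*Proof.* Condition 1 holds because all multiplicities are at least two and $\zeta\le w/4$. Each $\nu_\ell$ will be supported on $\mathcal S_0$, where $\mu\ge w$. For Condition 2 it therefore suffices to show

$$|\nu_\ell(y)|\le128k^2\zeta\sqrt{a\ell}.\tag{10}$$

If $32a\ell>1$, take $\nu_\ell=\nu$. Then (10) and Condition 3 are immediate.

Otherwise, let $j\le J$ be the largest index with $\Lambda_j\le1/(16\ell)$. Then $j\ge1$ and $\Lambda_j>\min\{1/(32\ell),w/4\}$. Since $a\ell\le1$, and $k^2\sqrt a\le1$ for small $a$,

$$a/\Lambda_j\le\max\{32a\ell,\,16k^2a\}\le32\sqrt{a\ell}.$$

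Support $\nu_\ell$ on the Chebyshev nodes of $[0,\Lambda_j]$, with weights

$$\nu_\ell(y)=\nu(L_y)=\zeta\big(L_y(2a)-L_y(a)\big).$$

Lemma 2.3 gives $|\nu_\ell(y)|\le4k^2\zeta a/\Lambda_j$, which proves (10).

By construction, $\nu$ and $\nu_\ell$ agree on polynomials of degree less than $k$. Their total variation norms are at most $2\zeta$ and $4k\zeta$. Suppose $|g|\le1$ on the disc of radius $1/(2\ell)\ge8\Lambda_j$. By Cauchy's estimates, $g$ is within $2\cdot8^{-k}$ of its Taylor polynomial of degree $k-1$ on $[0,\Lambda_j]$. Hence

$$|\nu(g)-\nu_\ell(g)|\le2(4k+2)\zeta\,8^{-k}\le8^{-k}\le a^{12}.\qquad∎$$

**Corollary 5.8.** *There is an $s=s(a,\Delta)$ such that distinguishing spectrum $\lambda$ from spectrum $\lambda'$ with at most $4N-s$ qubits requires $\Omega\big(1/(k^8\Delta^2a^3)\big)$ queries. The implied constant is absolute.*

*Proof.* Let $T=\lfloor c_1/\kappa\rfloor$ for a small absolute constant $c_1>0$. Then $T\le a^{-3}$, so $\eta T^3\le a^3$.

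Suppose that a $T$-query distinguisher existed for every $s$. Theorem 5.3 would give an eigenvalue chain with $|P(\mu+\nu;x_0)-P(\mu;x_0)|\ge1/3$. By Theorem 5.6 and Proposition 5.7, this difference is $O(\sqrt{c_1+a^3})$. That is a contradiction when $c_1$ and $a$ are small. ∎

*Proof of Theorem 5.1.* The two spectra satisfy

$$\mathrm F_q(\lambda')-\mathrm F_q(\lambda)=(2^q-2)\Delta a^q,\qquad\mathrm H(\lambda)-\mathrm H(\lambda')=2\Delta a\ln2.$$

An estimator with error $\varepsilon$ distinguishes them whenever their entropies differ by more than $2\varepsilon$. We treat each term of the bounds in turn.

- **The exponent $3/q$.** Take $\Delta=1$ and $a=C\varepsilon^{1/q}$, with $C$ large in terms of $q$. Corollary 5.8 gives $\Omega\big(\varepsilon^{-3/q}/\log^8(1/\varepsilon)\big)$ queries.

- **The exponent $1/(q-1)$.** Take $a=(\varepsilon\log^3(1/\varepsilon))^{1/(q-1)}$ and $\Delta=\lfloor1/(32k^2a)\rfloor$. The entropy gap is $\Theta(a^{q-1}/k^2)=\Theta(\varepsilon\log(1/\varepsilon))$. Corollary 5.8 gives $\Omega(1/(k^4a))=\widetilde\Omega(\varepsilon^{-1/(q-1)})$ queries. For $1<q<2$ this term also follows from [Wan26].

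- **The exponent $1$.** This bound is standard. For a large constant $C$, the spectra $(\frac14,\frac34)$ and $(\frac14+C\varepsilon,\frac34-C\varepsilon)$ have Tsallis entropies more than $2\varepsilon$ apart. They have oracles at distance $O(\varepsilon)$ in operator norm, so $\Omega(1/\varepsilon)$ queries are needed.

- **Von Neumann entropy.** Take $a=100(\log_2r)^2/r$ and $\Delta=\lceil2\varepsilon/a\rceil$. The ranks are at most $2k^2/a\le r$, and the entropy gap is at least $4\varepsilon\ln2>2\varepsilon$. Since $\Delta a\le2\varepsilon+a$ and $\varepsilon\le1/\log^3r$, the requirement $\zeta\le w/4$ holds for large $r$. Since $\varepsilon\ge1/r$, we also have $\Delta a=O(\varepsilon\log^2r)$. Corollary 5.8 gives $\widetilde\Omega(r/\varepsilon^2)$ queries.

For part 1, take $s$ to be the larger of the slacks in the first two cases. ∎
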